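# Which Collection Plans Starve a Subagent? Lifetime Coverage in Tabular Delegation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A worker in a recursive agent swarm learns only when it is called, and its ancestors can learn to stop calling it. We ask when this loss of training is permanent. We study tabular softmax policies on a delegation tree, with noisy binary rewards and sampled group-relative gradient updates at any constant step sizes. For collection plans with fixed budgets, we prove a dichotomy decided by integer inequalities between each worker and its parent. Either team success converges almost surely to the optimum on every task, or on some task a worker receives finitely many updates and team success stays near zero, with probability near one, although the optimum is near one. Under natural entry, per-agent reward normalization fails, and so does any requirement of two or more usable groups. Controlled entry can itself cause failure: giving it to one middle worker can starve that worker's child. For almost every task, we bound the polynomial growth rate of each worker's update count from below, and we show that the bound is attained. Finally, we repair every fixed-budget plan using only states saved in the current round.

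## 1 Introduction

Recursive swarms let a worker pass part of its task to another worker. Anonymous (2026) study the training of such teams through *update coverage*, the probability that a rollout group gives a policy usable data. They show that collection costs can grow exponentially with depth at fixed policies, and that upstream updates can lower team value over two learning stages. Their method, LACA, updates a policy only after it has collected enough usable groups. It can also start a worker's rollouts from a saved call, which they term controlled entry. These rules act on one stage at a time. *If they are applied forever while every policy learns, which choices guarantee that every worker keeps being updated?*

The answer is delicate because softmax learning sits on a boundary. After $n$ updates, a parent that finds a child unhelpful calls it with probability about $1/n$. These probabilities have an infinite sum, so the child has unlimited chances to improve. If one update of the child needs two such rare decisions, the sum is finite. The two decisions may be made by one ancestor in two rollouts, or by two ancestors that both learn quickly.

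We count the delegation decisions that an update requires from each ancestor and call this count a *toll*. In the tabular model of Section 3, our contributions are:

- We characterize, through their tolls, the fixed-budget plans that converge on every task. Every other such plan can lose almost all attainable value (Section 4.1).
- We give the sharp polynomial growth rate of update counts for generic tasks. For uniform natural-entry plans, we find how fast budgets must grow to prevent starvation (Section 4.2).
- We give an entry rule that makes every fixed-budget plan converge (Section 5).

## 2 Related Work

**Training agent teams.** GRPO standardizes rewards within a rollout group (Shao et al., 2024). Dr. MAS standardizes over only the steps in which an agent is active, to control gradient norms (Feng et al., 2026). Nie et al. (2026) study groups with zero advantage for a single policy. We take coverage, effective-group requirements, and controlled entry from Anonymous (2026). Their two-stage analysis assumes how upstream updates change coverage. Here those changes come from the learner, over an infinite horizon.

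**Conditions for policy-gradient convergence.** The closest result is by Laroche & Tachet des Combes (2021). For exact updates with given state weights, they show that divergence of every state's total weight is necessary and sufficient to guarantee optimality. We use sampled updates and determine when divergence occurs if the other learners generate the weights. Mei et al. (2021) show that a convergent bandit method must have *committal rate* at most one on suboptimal actions, and that softmax policy gradient has rate exactly one. Our threshold uses their summability idea. The new effect is that a team can cross the threshold although each member would converge alone.

**Sampled updates and restarts.** Sampled softmax policy gradient converges at any constant step size in bandits (Mei et al., 2024) and in finite-horizon MDPs (Robertson et al., 2025). Our Lemmas 3 and 4(a) are quantitative counterparts of their exploration and convergence results. Like that line of work, they use the conserved sum of logits and compare drift with noise. Lemma 4(b) is a sampled counterpart of the $1/n$ rate of Mei et al. (2020). Li et al. (2021) show that convergence can be very slow, whereas the failures here are permanent. Restarts are a classical aid to policy search (Kakade & Langford, 2002). We show that giving them to only some policies can destroy convergence.

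## 3 Problem Setting

**Owners and tasks.** Policy owners form a finite rooted tree. Non-root owners are *workers*, and $h\prec v$ means that $h$ is a strict ancestor of $v$. Each owner has one DELEGATE action per child, at least one SOLVE action, and at least two actions in total. A *task* specifies finitely many SOLVE actions and a success probability in $(0,1)$ for each. Owner $v$ has private logits $\theta_v$ and policy $\pi_v=\operatorname{softmax}(\theta_v)$.

A rollout starts at an *entry* owner and follows sampled actions until it reaches a SOLVE action, which draws a binary reward. Let $V_v$ be the success probability from $v$, and let $Q_a$ be the success probability after action $a$. The *team value* is the value of the root. Its supremum $V^*$ is the largest SOLVE probability. For $h\prec v$, let $p_{hv}$ be the probability that $h$ delegates toward $v$.

**Groups and credit.** A group for $v$ contains $G\ge2$ independent rollouts from one entry $e\preceq v$. Entry at the root is *natural*, and entry at $v$ is *controlled*. Let $I$ be the set of rollouts that call $v$.

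The advantage $A_i$ is reward $R_i$ standardized by the mean and standard deviation of a comparison set. It is zero if the rewards in that set are all equal. *Team credit* compares all $G$ rollouts, as in GRPO, and we then set $\kappa_v=1$. *Owner-wise credit* compares only $I$, as in Dr. MAS, and we then set $\kappa_v=2$.

A group is *effective* if $A_i\ne0$ for some $i\in I$. The probability $s$ of this event is its coverage. The group's gradient is

$$g=\frac1{|I|}\sum_{i\in I}A_i\,(\mathbf 1_{a_i}-\pi_v),$$

where $a_i$ is the action of $v$ in rollout $i$. An ineffective group has $g=0$.

**Collection plans.** A plan gives each owner a credit rule, a step size $\eta_v>0$, a requirement $m_v\ge1$, and one of two kinds of budget.

- A *fixed budget* is a list of $B_v\ge m_v$ entries, with one group sampled per entry.
- A *growing budget* has one entry $e_v$ and an exponent $\gamma_v\in[0,1]$. It samples $\lceil m_vs^{-\gamma_v}\rceil$ groups, where the current coverage $s$ is assumed known.

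In each round $n=0,1,\dots$, every owner takes one turn and samples independent groups under the current policies. If at least $m_v$ are effective, it adds $\eta_v$ times their mean gradient to its own logits. With a fixed budget, it may instead average over all sampled groups. Turns follow any fixed order. Owners may also move simultaneously and share groups.

**Lifetime coverage and tolls.** Let $N_v(n)$ count the updates of $v$ before round $n$. An owner is *starved* if $N_v(\infty)<\infty$. A plan is *safe* if, for every task and initialization, almost surely no owner is starved.

For $h\prec v$, let $B_{vh}$ count the entries in $v$'s list that lie strictly below $h$. The *toll* is

$$k_{vh}=\begin{cases}\kappa_v\,(m_v-B_{vh})_+&\text{for a fixed budget,}\\ \kappa_vm_v(1-\gamma_v)\,\mathbf 1\{e_v\preceq h\}&\text{for a growing budget.}\end{cases}\tag{1}$$

For a fixed budget, this is the least number of rollouts in which $h$ must delegate toward $v$ for $v$ to be updated. Lemma 1 shows that the update probability is within constant factors of $\prod_{h\prec v}p_{hv}^{k_{vh}}$.

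## 4 Lifetime Coverage When Ancestors Learn

### 4.1 Fixed Budgets

Consider a chain $O\to S\to C$ with team credit and requirement one. Suppose that $O$ and $S$ each do better by solving than by delegating until $C$ improves. Informally, $O$ delegates with probability $1/n$. With natural entry, $S$ receives about $\log n$ updates and delegates with probability $1/\log n$. With controlled entry, it receives about $n$ updates and delegates with probability $1/n$. The update probability of $C$ then has the following orders.

| | $C$ enters at $O$ | $C$ enters at $S$ | $C$ enters at $C$ |
|---|---|---|---|
| $S$ enters at $O$ | $1/(n\log n)$ | $1/\log n$ | $1$ |
| $S$ enters at $S$ | $\mathbf{1/n^2}$ | $1/n$ | $1$ |

Only the bold sequence is summable. There, helping $S$ lets it withdraw from $C$ too quickly. The following theorem makes this calculation rigorous on every tree.

**Theorem 1 (Dichotomy for fixed budgets).** *For a plan with fixed budgets, the following are equivalent.*

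1. *The plan is safe.*
2. *For every task and initialization, team value converges to $V^*$ almost surely.*
3. *Every worker $v$ with parent $w$ satisfies*
$$k_{vw}\le1\qquad\text{and}\qquad k_{vh}\le k_{wh}\ \text{ for all }h\prec w.\tag{2}$$

*If (2) fails, then for all $\epsilon,\delta\in(0,1/2)$ there is a task with $V^*\ge1-\epsilon$ on which the following holds. From uniform policies, with probability at least $1-\delta$, a worker is starved and team value never exceeds $\epsilon$.*

*The implications $3\Rightarrow1\Rightarrow2$ also hold with growing budgets.*

Condition (2) does not involve step sizes, group size, or update order. Changing these may change the hard task, but cannot make an unsafe plan safe. Ties among action values are allowed.

**Corollary 1 (Natural entry).** *A fixed-budget plan with only natural entries is safe if and only if every worker uses team credit and has $m_v=1$.*

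**Corollary 2 (Partial control).** *Suppose budgets are fixed and every owner uses team credit, $m_v=1$, and a single entry $e_v$. The plan is safe if and only if $e_w\preceq e_v$ whenever $w$ is the parent of $v$. In particular:*

- *If every entry is natural or controlled, the plan is safe exactly when all descendants of controlled workers are controlled.*
- *On a chain with $d$ workers, the number of safe choices among the $(d+1)!$ entry assignments is the Catalan number $\frac1{d+2}\binom{2d+2}{d+1}$.*

At depth six, 429 of the 5,040 assignments are safe. The benchmark collection rule of Anonymous (2026) requires four effective groups and allows four controlled groups. Its tolls are zero when a saved call is available and at least four otherwise.

**Result 1: controlled entry for one worker can permanently starve another.**

### 4.2 Growth Rates and Growing Budgets

Let $J$ be a set of ancestors of $v$, interpreted as those that prefer not to delegate toward $v$. Working down from the root, define

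$$x_h=\mathbf 1\{h\in J\}\Big(1-\sum_{i\prec h}k_{hi}x_i\Big)_+,\qquad L_v^J=\sum_{h\prec v}k_{vh}x_h,\qquad L_v=\max_JL_v^J.\tag{3}$$

The number $x_h$ is the decay exponent of $p_{hv}$. We call $L_v$ the *starvation index*. In the bold cell above, $L_C=2$.

**Theorem 2 (The starvation index).** *Fix any plan and any owner $v$.*

*(a) Fix the action sets and initialization. For Lebesgue-almost every vector of success probabilities, almost surely the following limit exists and satisfies*
$$\lim_{n\to\infty}\frac{\log(1+N_v(n))}{\log n}\ \ge\ (1-L_v)_+.$$
*For suitable action sets, equality holds almost surely on a nonempty open set of success probabilities.*

*(b) If $L_v>1$, the failure in Theorem 1 occurs with $v$ as the starved worker.*

A budget of $m/s$ groups collects $m$ effective groups in expectation. Avoiding starvation takes less.

**Corollary 3 (Budget needed for safety).** *Suppose there is at least one worker, and all owners use natural entry and growing budgets with common $\kappa,m,\gamma$. The plan is safe if and only if*
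$$\gamma\ \ge\ 1-\frac1{\kappa m}.$$
*In that case a depth-$d$ worker has $1-L_v=(1-k)^d$, where $k=\kappa m(1-\gamma)$.*

For $m=4$, the threshold budget has order $s^{-3/4}$ with team credit and $s^{-7/8}$ with owner-wise credit. The rates in Theorem 2 count rounds, whose cost rises with the budget.

**Result 2: tolls determine the worst polynomial growth rate over generic tasks.**

## 5 Inherited Entry

Giving every worker $m_v$ controlled groups in every round satisfies (2). It also requires a saved call for each worker, however long ago that worker was last reached. The following rule needs no such store.

**The rule.** Parents take their turns before their children. Suppose $w$ is updated and one of its effective groups contains a call to its child $v$. For this round only, $v$ replaces its usual batch by $m_v$ groups entered at that call.

**Theorem 3 (Repair).** *Add this rule to any fixed-budget plan. For every task and initialization, almost surely no owner is starved and team value converges to $V^*$. If $w$ has a unique optimal action and it is not delegation to $v$, then almost surely $v$ replaces only $O(\log n)$ batches in the first $n$ rounds.*

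Here an action of $w$ is optimal if it can lead to the largest success probability in the subtree of $w$. The rule turns one call into a constant chance of an update, whatever the requirement or credit rule.

## 6 Conclusion

In tabular delegation trees, a fixed-budget plan converges on every task exactly when each worker needs at most one delegation from its parent, and no more from any higher ancestor than the parent needs. Requirements on usable groups, per-agent normalization, and selective controlled entry can each violate this condition.

Safety is an asymptotic property and does not promise fast convergence. The model omits shared parameters, adaptive optimizers, repeated calls within a rollout, and LACA's program selection and audit. For growing budgets, we leave safety undecided when (2) fails but every $L_v\le1$. If every $L_v<1$, Theorem 2(a) rules out starvation on almost every task.

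## Appendix A: Theory and Proofs

### A.1 One Update

Fix an owner $v$ with $K$ actions, and drop its subscript where possible. Let $\mathbb E_n$ condition on the history just before its turn in round $n$. The values $Q_a(n)$ and $V(n)$ and the update probability $u(n)$ refer to that moment. The routing probabilities $p_{hv}(n)$ refer to the start of the round.

Write $\Delta X_n=X_{n+1}-X_n$, and write $\theta(E)=\sum_{a\in E}\theta_a$ for an action set $E$. Set $D=\max\{1,\sqrt G\max_v\eta_v\}$. Choose $q_0>0$ so that all success probabilities lie in $[q_0,1-q_0]$.

**Lemma 1 (Update moments).** *There are numbers $\sigma_n$, determined before the turn, and a constant $C$ such that for all actions $a$ and sets $E$:*

- *(M1) $\sum_a\Delta\theta_a=0$ and $|\Delta\theta(E)|\le D$;*
- *(M2) $\mathbb E_n\Delta\theta_a=\sigma_n\pi_a(Q_a-V)$, with $u(n)/C\le\sigma_n\le Cu(n)$;*
- *(M3) $\mathbb E_n|\Delta\theta(E)|\le C\sigma_n\pi(E)\pi(E^c)$;*
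- *(M4) $C^{-1}\le u(n)\big/\prod_{h\prec v}p_{hv}(n)^{k_{vh}}\le C$.*

*The constant depends only on the tree, the plan, $G$, and $q_0$. It does not depend on $K$.*

*Proof.* With $j$ successes among $r\le G$ compared rollouts and $0<j<r$, the advantages are $\sqrt{(r-j)/j}$ and $-\sqrt{j/(r-j)}$. Every nonzero advantage therefore has modulus in $[G^{-1/2},G^{1/2}]$. This gives (M1).

Consider one group with entry $e$. Put $\rho=\prod_{e\preceq h\prec v}p_{hv}$ and $P=\Pr(|I|\ge\kappa)$, so that $\rho^\kappa\le P\le(G\rho)^\kappa$. An effective group needs $|I|\ge\kappa$. Given such an $I$, the rollouts are independent, and a rollout in $I$ disagrees with another compared rollout with probability at least $q_0$. Hence
$$q_0P\le s\le P.\tag{4}$$

Condition on such an $I$, fix $i\in I$, and condition on the other rewards. Then $A_i=\alpha_0+(\alpha_1-\alpha_0)R_i$, where $\alpha_0\le0\le\alpha_1$ are not both zero. So $\alpha_1-\alpha_0\in[G^{-1/2},2G^{1/2}]$, and
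$$\mathbb E\big[A_i(\mathbf 1\{a_i=a\}-\pi_a)\big]=(\alpha_1-\alpha_0)\,\pi_a(Q_a-V).$$
Also $\mathbb E|\mathbf 1\{a_i\in E\}-\pi(E)|=2\pi(E)\pi(E^c)$. Ineffective groups have $g=0$, so (4) gives
$$\mathbb E[g_a\mid\text{effective}]=\zeta\,\pi_a(Q_a-V),\qquad\mathbb E[\,|g(E)|\mid\text{effective}]\le\tfrac{2\sqrt G}{q_0}\,\pi(E)\pi(E^c),$$
with $\zeta\in[G^{-1/2},2G^{1/2}/q_0]$ independent of $a$.

Now condition on which groups are effective. By independence, each effective group has the law just described. If an update occurs, the averaging weights of these groups sum to one, or to a number in $[1/B_v,1]$. This proves (M2) and (M3).

For a fixed budget, $u$ lies between $\Pi$ and $\binom{B_v}{m}\Pi$, where $\Pi$ is the largest product of the coverages of $m$ groups. By (4), $\Pi$ is comparable to the product of $\rho^\kappa$ over the $m$ deepest entries. Exactly $(m-B_{vh})_+$ of these lie at or above $h$, which gives the exponents (1).

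For a growing budget with $B$ groups, $u\le(Bs)^m\le((m+1)s^{1-\gamma})^m$. The groups also contain $m$ disjoint blocks of size at least $s^{-\gamma}/2$. Each block has an effective group with probability at least $1-e^{-s^{1-\gamma}/2}\ge s^{1-\gamma}/4$. So $u$ is comparable to $s^{m(1-\gamma)}$, which again gives (1).

Finally, earlier turns in the round change each $p_{hv}$ by a factor of at most $e^{2D}$. This proves (M4). ∎

**Lemma 2 (Fluctuations).** *Let $X$ be adapted with $|\Delta X_n|\le D$, and put $W_n=\sum_{j<n}\mathbb E_j|\Delta X_j|$. There is a random variable $\Xi$ with $\mathbb E\Xi^2\le48D$ such that, for all $n$,*
$$\Big|X_n-X_0-\sum_{j<n}\mathbb E_j\Delta X_j\Big|\le\Xi\,(1+W_n)^{2/3}.$$

*Proof.* The process $M_n=\sum_{j<n}(\Delta X_j-\mathbb E_j\Delta X_j)(1+W_{j+1})^{-2/3}$ is a martingale, and
$$\mathbb EM_n^2\le D\,\mathbb E\sum_j\Delta W_j(1+W_{j+1})^{-4/3}\le3D.$$
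Summation by parts gives the claim with $\Xi=2\sup_n|M_n|$. Doob's inequality bounds its second moment. ∎

Define the owner's clock $\tau_n=\sum_{j<n}\sigma_j$. Lemma 2 applied to $N_v$ shows that, almost surely, $v$ is starved exactly when $\tau_\infty<\infty$.

### A.2 One Owner

By (M1), we may normalize $\sum_a\theta_a=0$ for all time. For a nonempty proper action set $E$, define
$$H_n=\sum_{j<n}\sigma_j\pi_j(E)\pi_j(E^c),\qquad\lambda_n=\min\Big\{\max_{a\in E}\theta_a(n),\ \max_{a\notin E}\theta_a(n)\Big\}.$$
Every action $b$ satisfies $\pi_b\le e^{\theta_b-\lambda}\min\{\pi(E),\pi(E^c)\}$. So (M3) gives
$$\mathbb E_n|\Delta\theta_b|\le2Ce^{\theta_b(n)-\lambda_n}\Delta H_n.\tag{5}$$
Define also
$$X^b_n=\sum_{j<n}|\Delta\theta_b(j)|\,\mathbf 1\{\theta_b(j)\le\lambda_j\},\qquad Y^b_n=\sum_{j<n}|\Delta\theta_b(j)|\,\mathbf 1\{\theta_b(j)\le D,\ \lambda_j\ge\sqrt{H_j}\}.$$
Apply Lemma 2 to $\theta(E)$, $X^b$, and $Y^b$ for all $E$ and $b$. Let $\Xi_v$ be the largest of the resulting variables.

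**Constants.** Lemmas 3 and 4 are pathwise. The symbol $c$ denotes a changing constant that depends only on $C,D,K,\theta(0)$, an upper bound on $\Xi_v$, and the parameters $\beta,n_0$ below. It never depends on $n$ or $n_1$. In particular, $\beta,n_0,n_1$ may depend on the sample path.

Since $\Delta H_j\le C$, the sum $\sum_je^{-\sqrt{H_j}}\Delta H_j$ is bounded by a constant. Thus (M3), (5), and Lemma 2 give
$$|\theta_n(E)|\le c(1+H_n),\qquad X_n^b\le c(1+H_n),\qquad Y_n^b\le c.\tag{6}$$

**Lemma 3 (Exploration).** *For all $n$, $\|\theta(n)\|_\infty\le c(1+H_n)$ and $\log(1+\tau_n)\le c(1+H_n)$.*

*Proof.* Since $\theta(E^c)=-\theta(E)$, we have $\lambda_j\ge-|\theta_j(E)|\ge-c(1+H_n)$ for $j\le n$. Consider the last $j<n$ with $\theta_b(j)>\lambda_j$, if there is one. All later steps are counted in $X^b$, so
$$\theta_b(n)\ge\min\Big\{\theta_b(0),\ \min_{j\le n}\lambda_j-D\Big\}-X_n^b\ge-c(1+H_n).$$
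The zero sum gives the matching upper bound. Hence $\pi_j(E)\pi_j(E^c)\ge e^{-c(1+H_n)}$ for $j\le n$, and $\tau_n\le H_ne^{c(1+H_n)}$. ∎

**Lemma 4 (Withdrawal).** *Let $\beta>0$. Suppose $Q_a(n)-Q_b(n)\ge\beta$ for all $a\in E$, $b\notin E$, and $n_0\le n<n_1\le\infty$. The following hold for finite $n\in[n_0,n_1]$.*

*(a) $\pi_n(E^c)\le c\,e^{-\beta H_n/(4K)}$.*

*(b) Suppose $E$ consists of one action $*$, and put $t_n=\log(1+\tau_n)$. Then $\pi_*(n)\ge1/c$, and every $b\ne*$ satisfies*
$$|\log\pi_b(n)+t_n|\le c(1+t_n)^{2/3},\qquad\sum_{j<n}\sigma_j\pi_b(j)\le c(1+t_n).$$

*Proof of (a).* By (M2), the drift of $\theta(E)$ is $\sigma\sum_{a\in E,b\notin E}\pi_a\pi_b(Q_a-Q_b)\ge\beta\Delta H$. Lemma 2 gives
$$\theta_n(E)-\theta_j(E)\ge\beta(H_n-H_j)-c(1+H_n)^{2/3}\qquad(n_0\le j\le n).\tag{7}$$
Take $j=n_0$. There is then a constant $c_0>H_{n_0}$ such that $H_n\ge c_0$ implies
$$\max_{a\in E}\theta_a(n)\ge\frac{\beta H_n}{2K}\ge\sqrt{H_n}.\tag{8}$$
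The claim is immediate while $H_n<c_0$. Let $n'$ be the first time with $H_{n'}\ge c_0$, and take $n\ge n'$. Lemma 3 bounds the logits at $n'$ by a constant. Consider
$$\Phi=\sum_{b\notin E}(\theta_b)_+=-\theta(E)+\sum_{b\notin E}(-\theta_b)_+.$$

Let $j\in[n',n]$ be least such that $\max_{b\notin E}\theta_b(i)\ge\sqrt{H_i}$ for all $j\le i<n$. Either $j=n'$ or this inequality fails at $j-1$. In both cases $\Phi_j\le c(1+\sqrt{H_n})$.

For $j\le i<n$, (8) gives $\lambda_i\ge\sqrt{H_i}$. The term $(-\theta_b)_+$ can change only when $\theta_b(i)\le D$, so its total change on this interval is at most $Y_n^b\le c$. By (7), $-\theta(E)$ increases by at most $c(1+H_n)^{2/3}$. Thus $\Phi_n\le c(1+H_n)^{2/3}$, and (8) yields
$$\pi_n(E^c)\le K\exp\Big(c(1+H_n)^{2/3}-\frac{\beta H_n}{2K}\Big).$$
This implies (a).

*Proof of (b).* By (a), $1-\pi_*\le\beta/2$ once $H_n$ exceeds a constant. Let $n''\ge n_0$ be the first time it exceeds that constant. Up to $n''$, Lemma 3 bounds $\theta$ and $\tau$, so the claims hold there. For $n''\le j<n_1$, we have $\pi_*\ge1/2$ and $\beta/2\le V-Q_b\le1$. Put
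$$\Gamma_b(n)=\sum_{n''\le j<n}\sigma_j\pi_b(j)\,(V(j)-Q_b(j)).$$
Its increments are bounded and comparable to $\sigma\pi_b$.

Write $y\approx x$ if $|y-x|\le c(1+x)^{2/3}$. On nonnegative sequences this relation is symmetric and transitive. By (M2), (M3), and Lemma 2, $-\theta_b\approx\Gamma_b$.

We use an elementary fact. If $x_n$ increases from zero with bounded increments, $r\ge1$ is constant, and $y_n\approx rx_n$, then
$$\log\Big(1+\sum_{j<n}e^{y_j}\Delta x_j\Big)\approx rx_n.\tag{9}$$
For the upper bound, the sum is at most $x_n\exp(rx_n+c(1+x_n)^{2/3})$. For the lower bound, we may assume $x_n\ge1$. The indices with $x_{j+1}>x_n-1$ then carry total increment at least one, and each has $x_j\ge x_n-c$.

Let $T_n=\sum_{n''\le j<n}\sigma_j\big/\sum_ae^{\theta_a(j)}$. For every $b\ne*$, the increment $\Delta T=\sigma\pi_be^{-\theta_b}$ is comparable to $e^{-\theta_b}\Delta\Gamma_b$. So (9) gives $\log(1+T)\approx\Gamma_b$. Since $T$ does not depend on $b$, we get $\Gamma_{b'}\approx\Gamma_b$ for all $b,b'\ne*$.

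The zero sum now gives $\theta_*\approx(K-1)\Gamma_b$, and therefore
$$-\log\pi_b=\theta_*-\theta_b-\log\pi_*\approx K\Gamma_b.$$
Finally, $\Delta\tau$ is comparable to $\Delta\Gamma_b/\pi_b$, so (9) gives $t_n\approx K\Gamma_b$. Both estimates follow. ∎

### A.3 The Whole Tree

**Lemma 5 (Limits).** *Almost surely, all values converge, and every owner that is not starved has $\lim V=\max_a\lim Q_a$.*

*Proof.* Induct from the leaves, so that the owner's action values converge. If the owner is starved, its policy is eventually constant. Otherwise $\tau_\infty=\infty$. Let $E$ contain the actions with the largest limit. If $E$ contains all actions, the claim is immediate. If not, Lemma 4 applies with some $\beta,n_0$ and with $n_1=\infty$. Lemma 3 gives $H_\infty=\infty$, so $\pi(E)\to1$. ∎

**Lemma 6 (Propagation).** *Suppose that in rounds $n_0\le n<n_1$, each ancestor of $v$ has a fixed action whose value exceeds all its others by $\beta$. Let $J$ contain the ancestors for which this action does not lead toward $v$. Put $\omega_n=(1+\log(n+1))^{2/3}$. Then, for finite $n\in[n_0,n_1]$,*
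$$\big|\log u_v(n)+L_v^J\log(n+1)\big|\le c\,\omega_n.$$
*Here $c$ depends only on $C$, the tolls, $n_0$, and the ancestors' constants in Lemma 4.*

*Proof.* We show, from the root down, that $\log p_{hv}(n)=-x_h\log(n+1)+O(\omega_n)$. Assume this for all $i\prec h$, and note that $p_{ih}=p_{iv}$. With $\ell=\sum_{i\prec h}k_{hi}x_i$, (M2) and (M4) give
$$\log\sigma_h(n)=-\ell\log(n+1)+O(\omega_n).$$
Summing over rounds gives
$$\log(1+\tau_h(n))=(1-\ell)_+\log(n+1)+O(\omega_n).\tag{10}$$
The upper bound uses $\sum_{j\le n}j^{-\ell}\le n^{(1-\ell)_+}(1+\log n)$. For the lower bound when $\ell<1$, each of the last $n-n_0$ terms is at least $(n+1)^{-\ell}e^{-c\omega_n}$.

Lemma 4(b) now gives the claim for $h$, whether or not $h\in J$. Apply (M4) to $v$ to finish. ∎

### A.4 Proof of Theorem 2

**The lower bound in (a).** An update is a function of the current logits and finitely many discrete outcomes. The logit vectors reachable in finitely many updates therefore lie in a countable set that does not depend on the success probabilities.

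By Lemma 5 and induction, each limiting action value is a convex combination of the success probabilities reachable through that action, with weights from a fixed countable set. Different actions of one owner reach disjoint sets of SOLVE actions. A tie in the limit thus places the task on one of countably many fixed hyperplanes.

Outside this null set, Lemma 6 applies almost surely with $n_1=\infty$ and some $J,\beta,n_0$. Summing as in (10) and applying Lemma 2 to $N_v$ shows that the limit in (a) equals $(1-L_v^J)_+\ge(1-L_v)_+$.

**A hard task.** Choose $J$ attaining $L_v$. Number the path from the root to $v$ as $0,\dots,d$, and set $\beta=\epsilon/(2d+2)$. Give each owner one SOLVE action, or two if it has no child. Then add SOLVE actions to $v$ until it has $K$ actions, with $K$ chosen below. Assign success probabilities as follows.

- In the subtree of $v$, use $(d+1)\beta$, except for one *special* action of $v$ with probability $1-\beta$.
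- In subtrees that leave the path at ancestor $h$, use $(h+1)\beta$.
- At ancestor $h$, use $(2d+2-h)\beta$ if $h\in J$, and $(h+1)\beta$ otherwise.

While $v$ plays the special action with probability at most $\beta$, backward induction gives
$$(h+1)\beta\le V_h\le(2d+2-h)\beta\qquad(0\le h\le d).$$
So SOLVE leads by at least $\beta$ at each $h\in J$, and delegation toward $v$ leads by at least $\beta$ at every other ancestor. Team value is at most $\epsilon$, while $V^*=1-\beta\ge1-\epsilon$.

**Equality in (a).** Give the special action success probability $(d+1)\beta$ as well. The margins then hold for all policies, and remain at least $\beta/3$ under perturbations smaller than $\beta/3$. Lemma 6 applies with the maximizing $J$, which gives equality.

**Part (b).** Return to the hard task and start from zero logits. We may take $q_0=\beta$, so $C$ does not depend on $K$. Consider the variables $\Xi_h$ of the ancestors and the variable of Lemma 2 for $N_v$. By Chebyshev's inequality, there is a number $\xi$, independent of $K$, that bounds them all with probability at least $1-\delta$.

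On this event, Lemma 6 with $n_0=0$ has a deterministic constant $c$ independent of $K$. Since $L_v>1$,
$$U=\sum_{n\ge0}(n+1)^{-L_v}e^{c\omega_n}<\infty.$$
Set $N=\lceil U+\xi(1+U)^{2/3}\rceil$, and now choose $K\ge e^{2DN}/\beta$. After at most $N$ updates, $v$ plays the special action with probability at most $e^{2DN}/K\le\beta$.

Suppose update $N+1$ occurs in round $n_1$. The margins hold in all earlier rounds, so Lemma 6 gives $\sum_{n\le n_1}u_v(n)\le U$. Lemma 2 then gives $N_v(n_1+1)\le N$, a contradiction. Hence $v$ is updated at most $N$ times, and team value never exceeds $\epsilon$. ∎

### A.5 Proofs of Theorem 1 and the Corollaries

**Theorem 1.** Assume (2), with either kind of budget. The root has an infinite clock by (M2) and (M4). Suppose $w$ has an infinite clock and $v$ is its child. By (2) and Lemma 1,
$$\sigma_v(n)\ge C^{-4}\sigma_w(n)\,p_{wv}(n).$$
Apply Lemma 3 to $w$, with $E$ consisting of delegation to $v$. It gives $\sum_n\sigma_wp_{wv}\ge H_\infty=\infty$. By induction no owner is starved, so $3\Rightarrow1$. Lemma 5 gives $1\Rightarrow2$.

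Now suppose budgets are fixed and (2) fails. All tolls are integers. If some $k_{vh}\ge2$, then $J=\{h\}$ gives $L_v\ge2$.

Otherwise all tolls are zero or one, and some worker $v$ with parent $w$ has $k_{vh}=1$ and $k_{wh}=0$ for an $h\prec w$. By (1), $k_{vw}\ge k_{vh}=1$. The set $J=\{h,w\}$ has $x_h=x_w=1$, so again $L_v\ge2$. Theorem 2(b) gives the stated failure, which also proves $2\Rightarrow3$. ∎

**Corollary 1.** Here $k_{vh}=\kappa_vm_v\ge1$ for all $h\prec v$. So (2) holds exactly when all these tolls equal one. ∎

**Corollary 2.** Here $k_{vh}=\mathbf 1\{e_v\preceq h\}$. If $e_v\prec w$, the conditions in (2) are equivalent to the one at $h=e_v$, which says $e_w\preceq e_v$. If $e_v\in\{w,v\}$, both (2) and $e_w\preceq e_v$ hold automatically. The first consequence is immediate. On a chain, the safe assignments are the sequences $0=e_0\le\dots\le e_d$ with $e_i\le i$, a standard Catalan family. ∎

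**Corollary 3.** Every toll equals $k$. If $k\le1$, then (2) holds and the plan is safe. If $k>1$, a child of the root has index $k$, and Theorem 2(b) applies. For $k\le1$, the successive members of $J$ have exponents $1,\,1-k,\,(1-k)^2,\dots$. Hence $L_v^J=1-(1-k)^{|J|}$, which is largest at $|J|=d$. ∎

### A.6 Proof of Theorem 3

In each round, an owner uses one of two fixed batches, chosen before its turn. So (M1)–(M3) still hold. Lemmas 2–5 do not use (M4) and remain valid.

Consider one group of $w$ and a child $v$, and let $P$ be as in (4). The probability that the group is effective and calls $v$ is at most $Gp_{wv}P$. It is at least $q_0p_{wv}P$, because it suffices that one chosen rollout in $I$ delegates to $v$ and disagrees with another compared rollout. By (4), an effective group therefore calls $v$ with probability between $q_0p_{wv}$ and $Gp_{wv}/q_0$.

A batch of $w$ has boundedly many groups. Given the history before $w$'s turn, the probability that $v$ replaces its batch is thus comparable to $\sigma_wp_{wv}$.

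If $w$ has an infinite clock, Lemmas 2 and 3 show that $v$ replaces infinitely many batches. In each such round $\sigma_v$ is bounded below, so $v$ has an infinite clock too. Induction from the root excludes starvation, and Lemma 5 gives convergence of every value to its optimum.

If $w$ has a unique optimal action other than delegation to $v$, that action eventually leads by a fixed margin. Lemma 4(b) and $\tau_w(n)\le Cn$ give $\sum_{j<n}\sigma_w(j)p_{wv}(j)=O(\log n)$. Lemma 2 transfers this bound to the number of replaced batches. ∎
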